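# From hitting times to optimal distances on unweighted graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sparse geometric network all edges are short, so a long distance must be assembled from many local observations. In estimators built on shortest paths, the local errors add up along the way.

We show that hitting times avoid this accumulation. We color the vertices at random, make a random walk visit the colors in cyclic order, and determine its Laplace transformed hitting time (LTHT) up to a factor $1+o(1)$. Consider $n$ points on a compact manifold of dimension $d\ge3$, with edge length $\varepsilon\le\log^{-2}n$ and degree of order $k=n\varepsilon^d\ge\log^{13}n$. The manifold, the density and the connection kernel are unknown. Two Laplace transforms recover all geodesic distances, up to a common scale, with error $O(\varepsilon\sqrt{\log n/k}+\varepsilon^2)$. For regular kernels no estimator can improve the first term, so the rate is optimal whenever $n\varepsilon^{d+2}\le\log n$.

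## 1 Introduction

Expected hitting times on large geometric graphs do not measure distance [16]. Hashimoto, Sun and Jaakkola [11] proposed the LTHT as a replacement and proved that its logarithm, for a reweighted walk, is consistent for the latent distance. Their result gives no rate. It requires $n\varepsilon^{d+2}/\log n\to\infty$, and its weights rest on a conjectured equicontinuity property. It leaves open whether averaging over many paths actually improves accuracy.

We show that it can give the best accuracy possible. We use two tools. The first is a *cyclic walk*, whose path sums have essentially the same mean as those of a continuum chain, whatever the density. The second is a concentration bound for these exponentially small sums which does not deteriorate with distance.

These tools yield three results. First, we find sharp asymptotics for the LTHT (Theorem 3.5). Second, we turn them into a polynomial-time estimator of all pairwise distances (Theorem 4.2). Third, we prove a matching lower bound (Theorem 4.3). At polylogarithmic degree and $d\ge3$, the error is smaller than both the edge length and the spacing $n^{-1/d}$ of the sample.

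**Quasi-walk metrics:** The LTHT is closely related to free energy distances and randomized shortest paths [14], and to logarithmic forest distances [4]. We know of no earlier optimality result for a metric of this type.

**Nonparametric statistics:** Graph distances recover latent distances with an error of at least the order of one edge [2, 6]. The closest work to ours is that of Dani, Díaz, Hayes and Moore [5], who passed this barrier for uniform points and a hard threshold kernel. Their error on sparse graphs is of order $k^{-2/(d+1)}$. At polylogarithmic degree this is an inverse power of $\log n$, where we obtain $o(n^{-1/d})$. In dimension two they reach $\sqrt{\log n/n}$ for $k\ge n^{3/4}$, and we reach it for $n^{1/3+o(1)}\le k\le n^{1/2}$. Huang, Jiradilok and Mossel [12] pass the sample spacing on manifolds in a different model, in which the range of the kernel does not shrink.

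**Paths in random media:** Using random colors to keep a path from meeting itself goes back to color-coding [1]. Bounding moments by the overlap of independent paths is the weak disorder method for polymers [3]. Ioffe and Velenik [13] developed it for undirected lattice paths in dimension at least four.

## 2 Cyclic random walks on networks

### 2.1 Definition of a spatial graph

Let $D$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge2$. Let $x_1,\dots,x_n$ be independent points with a positive $C^2$ density $p$.

**Definition 2.1** (Spatial graph). *Let $h:[0,\infty)\to[0,1]$ have bounded variation, vanish on $(1,\infty)$, and have positive integral. The graph $G_n$ contains each edge $x_i\to x_j$ independently with probability $h(\operatorname{dist}(x_i,x_j)/\varepsilon)$.*

This is the model of [11] with constant local scale, placed on a manifold. Our results also hold for its undirected version, since each walk below consults a pair of vertices in at most one direction. We assume throughout that

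$$n\varepsilon^{\max(d,3)}\ge\log^{13}n,\qquad \varepsilon\le\log^{-2}n,\tag{1}$$

and we set

$$k=n\varepsilon^d,\quad \eta=\sqrt{\log n/k},\quad L=1/\varepsilon,\quad M=\lceil\log^2n\rceil,\quad \mu=k/(2M).$$

We measure lengths in units of $\varepsilon$, writing $r(x,y)=\operatorname{dist}(x,y)/\varepsilon$ and $dz=\varepsilon^{-d}\,d\mathrm{vol}$. Constants $c,C$ may depend on $D,p,h$ and on fixed parameters, and $n$ is large. *With overwhelming probability* (w.o.p.) means with probability $1-n^{-\omega(1)}$.

### 2.2 The cyclic walk and its continuum counterpart

**Definition 2.2** (Cyclic walk). *Fix $i\ne j$ and draw $N\sim\mathrm{Poisson}(n/2)$. Give the first $\min(N,n-2)$ other vertices independent uniform colors in $\mathbb Z/M$. The walk starts at $x_i$ with a uniformly random color. From a vertex of color $c$, it moves to a uniform choice among the out-neighbors which have color $c+1$ or equal $x_j$. It never returns to $x_i$, and it dies if no move is available. With $T$ the hitting time of $x_j$, its LTHT is*

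$$u_\beta(i,j)=\mathbb E[e^{-\beta T}\mid G_n,\text{ colors of the other vertices}].$$

One computes $u_\beta(i,j)$ by solving a linear system. Outside an event of probability $e^{-cn}$, the color classes are independent Poisson processes of intensity $\mu p(z)\,dz$, and we treat them as such.

A uniform choice among the neighbors of $x$ in an unexplored Poisson process has exactly the density

$$\bar P(x,z)=\frac{h(r(x,z))\,p(z)}{m(x)},\qquad m(x)=\int h(r(x,z))\,p(z)\,dz.$$

The ordinary walk does not see an unexplored process, because successive neighborhoods overlap. The cyclic walk reuses a color only after $M$ steps, and by then the paths that matter have moved far away.

## 3 Asymptotics of the LTHT

Fix $\beta>0$. We proceed in four steps: (1) we compute the Green function of $\bar P$; (2) we compare it with the mean and moments of path sums on the graph; (3) we show that these sums concentrate; (4) we deduce the asymptotics of the LTHT.

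**(1) The continuum Green function:** Let $f$ be the probability density on $\mathbb R^d$ proportional to $h(|w|)$. We write radial functions as functions of the radius. Put $\Lambda(s)=\int f(w)e^{sw_1}dw$, and define $\lambda=\lambda_\beta\ge\beta$ by $\Lambda(\lambda)=e^\beta$. Set

$$Z_0=\sum_{t\ge1}e^{-\beta t}f^{*t},\qquad \bar Z=\sum_{t\ge1}e^{-\beta t}\bar P^t,\qquad \Gamma(r)=(1+r)^{-\frac{d-1}2}e^{-\lambda r},$$

and write $\Gamma(x,y)=\Gamma(r(x,y))$. A superscript $\circ$ on a sum over paths means that one-step paths are omitted.

**Lemma 3.1.** *We have $Z_0\asymp Z_0^\circ\asymp\Gamma$. Let $\nu=d/2-1$ and let $K_\nu$ be the modified Bessel function. For some $A_\beta>0$ and all $r\ge1$,*

$$Z_0(r)=A_\beta r^{-\nu}K_\nu(\lambda r)+O(e^{-cr}\Gamma(r)).$$

*The bounds are locally uniform in $\beta$. In particular, $Z_0(r)=A'_\beta\Gamma(r)(1+O(1/r))$.*

Let $\Theta(x,y)$ be the density at $x$ of the volume measure in normal coordinates centered at $y$.

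**Theorem 3.2.** *There is $r_1>0$ such that, whenever $r(x,y)\le3r_1L$,*

$$\bar Z(x,y)=\frac{p(y)}{p(x)}\,\Theta(x,y)^{-1/2}Z_0(r(x,y))\,(1+O(\varepsilon)).$$

*In this range $\bar Z\asymp\bar Z^\circ\asymp\Gamma$.*

Both results are proved in Section S2.

**(2) Path sums on the graph:** Put $r_0=\beta r_1/(4\lambda)$. Condition on $x_i=a$ and $x_j=b$, where $r(a,b)\le r_0L$. Let $\mathcal U$ be the ball of radius $r_1L$ about $a$, and let $V$ be the set of colored Poisson vertices. For $v$ of color $c$, let $\deg v$ count its out-neighbors in $V$ of color $c+1$.

A *guest* is an additional colored point. It has edges by the usual rule but is not counted in any degree. We write $a^c$ for the guest at $a$ with color $c$.

A *path* is a sequence $\gamma_0\to\dots\to\gamma_T$ in $\mathcal U$, with $T\ge1$ and interior vertices in $V$, whose color increases by one along each edge. Its weight is $\prod_{t<T}e^{-\beta}/\deg\gamma_t$, except that the last denominator is $1+\deg\gamma_{T-1}$ if $\gamma_T$ is a guest. Define

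$$Z(x,y)=\mu p(y)\cdot(\text{total weight of paths from $x$ to $y$}).$$

With $c_0=\beta/(2\lambda)$, call a path *admissible* if

$$r(\gamma_s,\gamma_t)\ge c_0(t-s)\quad\text{whenever }t-s\ge M-1.$$

Let $Z^{\rm ad}$ be the contribution of admissible paths to $Z$. Let $\bar Z^*(x,y)$ be the contribution to $\bar Z(x,y)$ of trajectories in $\mathcal U$ whose length is congruent mod $M$ to the color of $y$ minus the color of $x$.

**Lemma 3.3.** *The following hold uniformly over guests $x,y\in\mathcal U$.*

*(a) $\mathbb EZ^{\rm ad}(x,y)=\bar Z^*(x,y)+O(\Gamma(x,y)/n)$, with or without one-step paths.*

*(b) $\mathbb E[Z^{\rm ad}(x,y)^M]\le(C\Gamma(x,y))^M$.*

*(c) W.o.p., $Z\le C\Gamma$ and $Z-Z^{\rm ad}\le\Gamma/n$ for all pairs in $(V\cup\{x\})\times(V\cup\{y\})$ lying in $\mathcal U$.*

*Proof.* The degrees along an admissible path are independent, and each encounter between two paths has only a small effect. Section S3 gives the full proof. □

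**(3) Concentration:** Let $H=M^{-1}\sum_{c,c'}Z(a^c,b^{c'})$.

**Theorem 3.4.** *With probability at least $1-n^{-5}$, we have $H^\circ=\bar Z^\circ(a,b)(1+O(\eta))$.*

*Proof.* We bound the effect of deleting one vertex. Away from $a$ and $b$, its leading term cancels, so the total variance is $O(1/k)$ at every distance. See Section S4. □

**(4) The LTHT:** Write $r_{ij}=r(x_i,x_j)$.

**Theorem 3.5.** *With probability $1-O(n^{-3})$, all pairs with $1<r_{ij}\le r_0L$ satisfy*

$$u_\beta(i,j)=\frac{Z_0(r_{ij})}{\mu\,p(x_i)\,\Theta(x_i,x_j)^{1/2}}\,\bigl(1+O(\eta+\varepsilon)\bigr),$$

*and all pairs $i\ne j$ with $r_{ij}\le1$ satisfy $u_\beta(i,j)\asymp1/\mu$.*

*Proof.* Run the walk on $V$, ignoring $b$. At each visit to an in-neighbor $v$ of $b$, ring a bell with probability $1/(1+\deg v)$. The first ring corresponds to the step into $b$.

The expected discounted number of rings is $H/(\mu p(b))$, plus $O(e^{-\beta r_1L})$ from walks that leave $\mathcal U$. W.o.p. all degrees are at least $c\mu$, so rings after the first contribute a fraction $O(1/\mu)=O(\eta)$. Finally, $0\le H-H^\circ\le C\,1_{r(a,b)\le1}$. Apply Theorems 3.2 and 3.4 and take a union bound over pairs. □

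## 4 Recovering distances

### 4.1 Accuracy

In Theorem 3.5, density and curvature enter through a factor which does not depend on $\beta$. We remove it by comparing $\beta=1$ with $\beta=2$. Set

$$\Phi_{ij}=-\log u_1(i,j),\qquad \Delta_{ij}=\log u_1(i,j)-\log u_2(i,j).$$

**Definition 4.1.** *Fix $\tau>0$, and let $R$ be $\tau$ times the graph diameter of $G_n$. For $i\ne j$ with $\Phi_{ij}\le R$, put*

$$\widehat d_{ij}=\max\{\Delta_{il}-\Delta_{jl}:\ \Phi_{il},\Phi_{jl}\in[R,5R]\}.$$

*If $\Phi_{ij}>R$, let $\widehat d_{ij}$ be the least total $\widehat d$-length of a chain from $i$ to $j$ whose links all satisfy $R/4\le\Phi\le R$.*

The estimator uses none of $D,d,p,h,\varepsilon$.

**Theorem 4.2.** *Assume (1) and let $\kappa=\lambda_2-\lambda_1$. For every sufficiently small fixed $\tau$, with probability at least $1-n^{-2}$,*

$$\max_{i\ne j}\Bigl|\frac\varepsilon\kappa\,\widehat d_{ij}-\operatorname{dist}(x_i,x_j)\Bigr|\le C\Bigl(\varepsilon\sqrt{\frac{\log n}{k}}+\varepsilon^2\Bigr).$$

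*Proof.* Work on the event of Theorem 3.5 for $\beta=1,2$, with the smaller $r_0$. W.o.p. every unit ball contains a vertex.

For $r_{ij}\le r_0L$ we have $\Phi_{ij}=\lambda_1r_{ij}+O(\log n)$, and $\log n=o(L)$. For every pair, $\Phi_{ij}$ is at least the graph distance, which is at least $r_{ij}$. Any two vertices are linked by boundedly many pairs with $r\le r_0L$, so the graph diameter is of order $L$. Take $\tau$ small enough that $5R\le r_0L$. Then $\Phi_{il}\in[R,5R]$ forces $cL\le r_{il}\le r_0L$, and hence

$$\Delta_{il}=\kappa r_{il}+\log(A_1'/A_2')+O(\eta+\varepsilon).$$

Suppose $\Phi_{ij}\le R$. The triangle inequality gives $\widehat d_{ij}\le\kappa r_{ij}+C(\eta+\varepsilon)$. For the reverse bound, extend the geodesic from $x_i$ through $x_j$ by a length $2R/\lambda_1$, and choose $x_l$ within distance one of its end. This $l$ is allowed in the maximum. The nonnegative function $z\mapsto r_{ij}+r(x_j,z)-r(x_i,z)$ vanishes at that end and has Hessian $O(1/L)$ nearby. Thus $r_{il}-r_{jl}\ge r_{ij}-C\varepsilon$, which proves the claim for this pair.

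Suppose $\Phi_{ij}>R$, so that $r_{ij}\ge0.9R/\lambda_1$. Divide a minimizing geodesic into $O(1)$ pieces with lengths between $0.4R/\lambda_1$ and $0.8R/\lambda_1$. Move each division point to a vertex within distance one. The total length was minimal and has Hessian $O(1/L)$ in these points, so it grows by $O(\varepsilon)$. This chain gives the upper bound.

Every allowed link has $\widehat d$-length at least $cL$, so the optimal chain has $O(1)$ links. The triangle inequality then gives the lower bound. □

### 4.2 Optimality

Call $h$ *regular* if $\sqrt h$ and $\sqrt{1-h}$ are Lipschitz on $[0,\infty)$. An example is $h(r)=\frac12(1-r^2)_+^2$.

**Theorem 4.3.** *Assume (1), that $h$ is regular, and that $\varepsilon\le n^{-\alpha}$ for a fixed $\alpha>0$. There is $c_1>0$ such that every estimator $\widetilde d$, even a randomized one given $D,p,h,\varepsilon$, satisfies*

$$\mathbb P\Bigl(\exists\sigma>0:\ \max_{i\ne j}|\sigma\widetilde d_{ij}-\operatorname{dist}(x_i,x_j)|\le c_1\varepsilon\sqrt{\log n/k}\Bigr)\to0.$$

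*Proof.* We reveal most positions and show that some remaining vertex must be misplaced. See Section S5. □

**Corollary 4.4.** *Under (1), if $h$ is regular and $n\varepsilon^{d+2}\le\log n$, the optimal uniform error has order $\varepsilon\sqrt{\log n/k}$, and $\widehat d$ attains it.*

*Proof.* The last hypothesis gives $\varepsilon\le\eta$ and $\varepsilon\le n^{-1/(d+3)}$. Apply Theorems 4.2 and 4.3. □

## 5 Conclusion

For regular kernels and $d\ge3$, the cyclic LTHT estimates latent distances at the optimal rate from polylogarithmic degree up to the degree at which the theory of [11] begins. The upper bound also covers denser graphs and discontinuous kernels, but we do not claim optimality there. We have not treated the uncolored walk, boundaries, a varying local scale, or surfaces with degree below $n^{1/3}$.

# Supplementary proofs

## S1 Tools and geometric estimates

We use three published tools.

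- **Mecke's formula [15].** The expected sum of a functional over tuples of distinct Poisson points is the integral, against the intensity, of its expectation with those points inserted. In particular, an estimate holding w.o.p. uniformly for a bounded number of guests holds w.o.p. for all such tuples from $V$, when they are removed from $V$ and treated as guests.
- **Finner's inequality [7].** Let $f_i\ge0$ be functions of independent variables, with each variable used by at most $q$ functions. Then $\mathbb E\prod f_i\le\prod\|f_i\|_q$.
- **Freedman's inequality [8].** Suppose a martingale has increments bounded by $b_0$ and total conditional variance at most $v_0$. It deviates by more than $C(\sqrt{v_0s}+b_0s)$ with probability at most $2e^{-s}$.

Choose $r_2>0$ so small that every ball of radius $2r_2L$ has the following properties. It is strongly convex, normal coordinates in it have distortion at most two, and each $r(\cdot,y)$ with $y$ in the ball is convex there, with Hessian at most $C/r(\cdot,y)$. Set $r_1=\beta r_2/(12\lambda)$.

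Define

$$B_{xy}(z)=\frac{\Gamma(x,z)\Gamma(z,y)}{\Gamma(x,y)}\le1,\qquad S=\sum_{1\le j\le L}j^{-(d-1)/2}.$$

The sum $S$ has order $\sqrt L$, $\log L$ or $1$ for $d=2$, $d=3$ or $d\ge4$. Hence (1) gives

$$S^2\log^{11}n\le Ck.\tag{S1}$$

Given $x,y$, put $t(z)=\min\{r(x,z),r(z,y)\}$ and $\mathsf e(z)=r(x,z)+r(z,y)-r(x,y)$.

**Lemma S1.1.** *With all points in a ball of radius $r_2L/2$, or in $\mathbb R^d$, we have $B_{xy}\le C(1+t)^{-(d-1)/2}e^{-\lambda\mathsf e}$ and $\int B_{xy}\le C(1+r(x,y))$. In the ball we also have*

$$\int B_{xy}^2\le CS,\qquad \int B_{xy}^2\,\frac{1+\mathsf e}{1+t}\le C.$$

*If $t(z)>3$ and $r(v,z)\le1$, then $|\mathsf e(v)-\mathsf e(z)|\le C\sqrt{(1+\mathsf e(z))/t(z)}$.*

*Proof.* By symmetry, assume $t=r(x,z)$. Then $r(z,y)\ge r(x,y)/2$, which gives the pointwise bound.

Let $\vartheta$ be the angle at $x$ between the geodesics to $z$ and to $y$. Convexity of $r(\cdot,y)$ gives $\mathsf e\ge t(1-\cos\vartheta)$. So the integral of $e^{-c\mathsf e}$ over the sphere of radius $t$ about $x$ is $O((1+t)^{(d-1)/2})$. Integrating in $t$ proves the integral bounds, where for $\int B_{xy}$ we also use $\mathsf e\ge2t-r(x,y)$.

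Finally, $\mathsf e\ge0$, and its Hessian is $O(1/t)$ within distance $t/2$ of $z$. Moving a distance $ct|\nabla\mathsf e|$ along $-\nabla\mathsf e$ shows that $|\nabla\mathsf e|^2\le C\mathsf e/t$. Taylor's formula gives the last claim. □

## S2 The continuum Green function

### S2.1 Proof of Lemma 3.1

The function $\phi(\zeta)=e^{-\beta}\int f(w)e^{i\zeta w_1}dw$ is even and entire. Since $f$ has bounded variation, $\phi=O(1/|\zeta|)$ in horizontal strips.

In the strip $|\operatorname{Im}\zeta|\le\lambda$ we have $|\phi|<1$ except at $\pm i\lambda$. These are simple zeros of $1-\phi$, because $\Lambda'(\lambda)>0$. Hence they are its only zeros in some strip $|\operatorname{Im}\zeta|\le\lambda+c$.

For $r>d+1$ the terms with $t\le d+1$ vanish. Radial Fourier inversion, written with the Hankel function $H^{(1)}_\nu$, gives

$$Z_0(r)=\frac{r^{-\nu}}{2(2\pi)^{d/2}}\int_{\mathbb R+i0}\frac{\phi(\zeta)^{d+2}}{1-\phi(\zeta)}\,H_\nu^{(1)}(r\zeta)\,\zeta^{\nu+1}d\zeta.$$

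Shift the contour to $\operatorname{Im}\zeta=\lambda+c$. The residue at $i\lambda$ is a nonzero multiple of $r^{-\nu}K_\nu(\lambda r)$, and the remaining term is $O(e^{-cr}\Gamma(r))$. The multiple is positive because $Z_0\ge0$.

On bounded sets, $Z_0$ is bounded. Also $Z_0^\circ$ is continuous and everywhere positive, since $f*f$ is continuous and positive near zero. All these bounds are locally uniform in $\beta$. □

### S2.2 Proof of Theorem 3.2

By radial symmetry and $p\in C^2$, we have $m(x)=p(x)(1+O(\varepsilon^2))\int_{\mathbb R^d}h(|w|)dw$. Therefore

$$Q(x,z):=e^{-\beta}\bar P(x,z)\frac{p(x)}{p(z)}=e^{-\beta}f(r(x,z))(1+O(\varepsilon^2)),$$

and $\bar Z(x,y)=\frac{p(y)}{p(x)}\sum_{t\ge1}Q^t(x,y)$.

Fix $y$. As in the usual heat kernel parametrix [9], let $\Psi(x)=\Theta(x,y)^{-1/2}Z_0(r)$, where $r=r(x,y)$. We claim that

$$Q\Psi(x)+Q(x,y)=\Psi(x)(1+O(\varepsilon^2))\qquad\text{for }r\le r_2L.\tag{S2}$$

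Let $U$ be the Bessel term of Lemma 3.1 for $r\ge1$, and zero for $r<1$. Since $Z_0=e^{-\beta}(f+f*Z_0)$, it suffices to prove

$$\int f(r(x,z))\,\Theta(z,y)^{-1/2}W(r(z,y))\,dz=\Theta(x,y)^{-1/2}(f*W)(r)+O(\varepsilon^2\Gamma(r))\tag{S3}$$

for $W=U$ and for $W=Z_0-U$.

**The remainder and short distances:** Use normal coordinates at $y$. Near $x$, lengths and volumes are distorted by a factor $1+O(\varepsilon^2(1+r)^2)$. Since $h$ has bounded variation, the error in (S3) is at most $C\varepsilon^2(1+r)^2\sup_{|s-r|\le2}|W(s)|$. This settles $W=Z_0-U$, and also $W=U$ for $r\le3$.

**The Bessel term for $r>3$:** Write $z=\exp_xw$ and $y=\exp_x\xi$, so that $dz=(1+O(\varepsilon^2))dw$. The smooth function $r(z,y)^2-|w-\xi|^2$ vanishes to second order both at $w=0$ and at $\xi=0$. By scaling, it equals a quadratic form in $w$ of size $O(\varepsilon^2r^2)$, plus $O(\varepsilon^3r^2)$. Thus

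$$r(z,y)=|w-\xi|+\tfrac12E(w,w)+O(\varepsilon^2).$$

Here $E=O(\varepsilon^2r)$ is the Hessian of $r(\cdot,y)$ at $x$ minus its Euclidean counterpart. Choose coordinates with $\xi=re_1$. Then $E(e_1,\cdot)=0$. The identity $\Delta r=(d-1)/r+\partial_r\log\Theta$ gives $\operatorname{tr}E=-e_1\cdot\nabla\log\Theta$.

We also have $|\nabla\log\Theta|\le C\varepsilon^2r$ and $|\nabla^2\log\Theta|\le C\varepsilon^2$. The Bessel asymptotics give $U'/U=-\lambda+O(1/r)$, $U''=O(U)$, and $U(|w-\xi|)=U(r)e^{\lambda w_1}(1+O(1/r))$. The error in (S3) is therefore

$$-\tfrac12\Theta^{-1/2}U(r)\int f(w)e^{\lambda w_1}\bigl[\lambda E(w,w)+w\cdot\nabla\log\Theta\bigr]dw+O(\varepsilon^2\Gamma(r)).$$

Differentiating $\int f(w)e^{\zeta\cdot w}dw=\Lambda(|\zeta|)$ shows that $\int fe^{\lambda w_1}w=\Lambda'(\lambda)e_1$, and that $\int fe^{\lambda w_1}w_sw_{s'}=\delta_{ss'}\Lambda'(\lambda)/\lambda$ for $s,s'\ge2$. The two terms in the brackets cancel, which proves (S2).

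**Comparison:** Let $\Psi_\pm$ be $\Psi$ at the parameters $\beta\pm C\varepsilon^2$. The bound (S2) is locally uniform in $\beta$, so for large $C$,

$$Q\Psi_-+Q(\cdot,y)\le\Psi_-,\qquad Q\Psi_++Q(\cdot,y)\ge\Psi_+.$$

Start from $r\le3r_1L\le r_2L/4$ and iterate $\lfloor r_2L/2\rfloor$ times. The mass and the density of $Q^t$ are $O(e^{-\beta t})$, so

$$\Psi_+(x)-Ce^{-\beta r_2L/2}\le\sum_{t\ge1}Q^t(x,y)\le\Psi_-(x)+Ce^{-\beta r_2L/2}.$$

The additive errors are at most $e^{-cL}\Gamma(r)$. By Lemma S1.1, $-\partial_\beta Z_0=Z_0+Z_0*Z_0\le C(1+r)Z_0$. Hence $\Psi_\pm=\Psi(1+O(\varepsilon))$, which proves the formula. Subtracting the one-step term and using $Z_0^\circ\asymp\Gamma$ gives the last assertion. □

## S3 Proof of Lemma 3.3

### S3.1 The mean

Insert the interior vertices of an admissible path by Mecke's formula. Apart from $\gamma_{t+1}$, no path vertex of the next color is within reach of $\gamma_t$. The $t$-th denominator is therefore $1+N_t$, with $N_t\sim\mathrm{Poisson}(\mu m(\gamma_t))$.

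The $N_t$ are independent, because they involve different colors or disjoint balls. Moreover,

$$\mathbb E\frac1{1+N_t}=\frac{1-e^{-\mu m(\gamma_t)}}{\mu m(\gamma_t)}.$$

Admissible paths have $O(L)$ steps. So $\mathbb EZ^{\rm ad}$ is $1+O(Le^{-c\mu})$ times the admissible part of $\bar Z^*$.

An inadmissible trajectory has a segment of $j\ge M-1$ steps from some $z$ to some $z'$ with $r(z,z')<c_0j$. Such segments from $z$ have total weight at most $e^{-\beta j}$ and density $O(e^{-\beta j})$. They also satisfy

$$\Gamma(z',y)\le(1+j)^de^{\beta j/2}\,\Gamma(z,y).\tag{S4}$$

By Theorem 3.2 and Lemma S1.1, inadmissible trajectories contribute at most $CLe^{-\beta M/3}\Gamma(x,y)$. This proves (a).

### S3.2 Higher moments

Let $N$ be Poisson with mean $\mu'\asymp\mu$. We have $\mathbb E\prod_{j=1}^M(N+j)^{-1}\le\mu'^{-M}$ and $\mathbb P(N<\mu'/2)\le e^{-c\mu}$. Splitting on the latter event gives

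$$\|(1+N)^{-1}\|_M\le(1+CM/\mu)/\mu'.\tag{S5}$$

Expand $(Z^{\rm ad})^M$ as a sum over ordered lists of $M$ admissible paths. Call an interior vertex *old* if it occurs in an earlier path, and *fresh* otherwise. An admissible path has no repeated vertex, so Mecke's formula integrates each fresh vertex against $\mu p(z)dz$. Each edge contributes the factor $h$ at its first use, and at most $1_{r\le1}$ at later uses. Each denominator is at least $1+N$, where $N$ counts only the neighbors that were not inserted.

**The degree factors:** The count $N$ for a step depends on the Poisson points of one color in one unit ball, together with their edge marks. Say that two steps *clash* if these colored balls meet.

By admissibility, steps of the same path never clash, and a step clashes with at most one step of each other path. In particular, each colored point lies in at most $M$ of the balls. Steps without a clash are independent of all others. To the remaining steps we apply Finner's inequality, over the partition generated by the balls, and then (S5).

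Call a step *late* if it clashes with a step of an earlier path. The number of clashing steps is at most $M$ times the number of late steps. Hence the expected product of the degree factors is at most $\prod(\mu m(\gamma_t))^{-1}$, multiplied by $1+CM^2/\mu$ for each late step.

**Summing over the last path:** Fix the earlier paths, and let $\mathcal V$ be the set of their vertices. A late step starts within distance two of $\mathcal V$.

Expand the product of the factors $1+CM^2/\mu$. Cut the last path at its old vertices and at the interior vertices where the term $CM^2/\mu$ was chosen. An old vertex costs a factor $O(1/\mu)$, since it is not integrated against the intensity. A stretch between cuts consists of new edges or of a single reused edge, so it sums to at most $\bar Z+C1_{r\le1}\le C\Gamma$. The last path therefore contributes at most

$$C\sum_{j\ge0}\int\Gamma(x,z_1)\Gamma(z_1,z_2)\cdots\Gamma(z_j,y)\prod_{s=1}^j\chi(dz_s),$$

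where

$$\chi=\frac{CM^2}{\mu}\sum_{v\in\mathcal V}\bigl(\delta_v+1_{r(v,z)\le2}\,dz\bigr).$$

An admissible path has $O(M+s)$ vertices in any ball of radius $s$. The pointwise bound of Lemma S1.1 thus gives $\sum_{v\in\mathcal V}B_{zy}(v)\le CM(M+S)$, uniformly in $z$. By (S1),

$$\int B_{zy}\,d\chi\le CM^4(M+S)/k\le\tfrac12.$$

So the series is at most $C\Gamma(x,y)$, whatever the earlier paths are. Removing the paths one at a time proves (b).

### S3.3 Inadmissible paths

The weight of an admissible path is the same whether its endpoints belong to $V$ or are guests. Indeed, an endpoint could affect a degree other than the last only at a vertex at least $M-1$ steps away, and such vertices are out of reach. By (b), Markov's inequality and Mecke's formula, w.o.p. $Z^{\rm ad}\le C\Gamma$ for all pairs in (c).

Let $\rho<\infty$ be the maximum of $Z/\Gamma$ over these pairs. In an inadmissible path, choose a violating pair $s<t$ with $t$ minimal. The part up to time $s$ is admissible. Sum over $\gamma_s$, using $|V|\le n$, (S4) and $B\le1$. This gives

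$$Z-Z^{\rm ad}\le Cn(\rho+\mu)e^{-\beta M/3}\,\Gamma,$$

where the term $\mu$ covers paths that end at time $t$. Thus $\rho\le C+o(1)\rho$, and (c) follows. □

## S4 Concentration of path sums

### S4.1 Deleting a vertex

A prime denotes a quantity computed after deleting a vertex $z$ from $V$.

**Lemma S4.1.** *Let $0\le Y\le C$ be a function of the colored spatial graph with guests which ignores edges between guests. Suppose that, for a deterministic function $\varphi$, w.o.p. $|Y-Y'|\le\varphi(z)$ for all $z\in V$. Then, with probability at least $1-2e^{-s}-n^{-\omega(1)}$,*

$$|Y-\mathbb EY|\le C\Bigl(\sqrt{sk\textstyle\int\varphi^2}+s\sup\varphi+1/n\Bigr).$$

*Proof.* Replace $V$ by $J$ slots, each independently occupied by a random colored point with probability $n/(2J)$. For large $J$ the total variation error is below $e^{-n}$.

Reveal the slots in order, each with the uniform variables that decide its edges to earlier slots and to guests. Let $\mathcal F_l$ be the resulting filtration. Let $X_l$ be $Y$ minus its value with slot $l$ emptied. That value does not depend on the variables of slot $l$, so the $l$-th martingale increment of $Y$ is

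$$\mathbb E[X_l\mid\mathcal F_l]-\mathbb E[X_l\mid\mathcal F_{l-1}].$$

If slot $l$ holds $z$, truncate $X_l$ to $[-\varphi(z),\varphi(z)]$. This changes the sum of the increments by $n^{-\omega(1)}$ in $L^1$, since $X_l=0$ for empty slots. The new increments are bounded by $2\sup\varphi$, and their total conditional variance is at most $Ck\int\varphi^2$. Apply the inequalities of Freedman and Markov. □

**Lemma S4.2.** *Let $x,y\in\mathcal U$ be guests. Put $F(x)=1$, and $F(v)=Z(x,v)/(\mu p(v))$ for $v\in V$. W.o.p., for every $z\in V$,*

$$Z(x,y)-Z'(x,y)=\sum_{v\to z}F(v)\left[\frac{e^{-\beta}Z'(z,y)-Z'(v,y)}{\deg v}+O(\mu^{-2})1_{v\to y}\right].\tag{S6}$$

*Here arrows are edges that advance the color by one, $z$ is a guest in $Z'(z,y)$, and path sums vanish outside $\mathcal U$.*

*Proof.* W.o.p. all degrees have order $\mu$. For $v\in\mathcal U$,

$$Z(v,y)=\frac{e^{-\beta}}{\deg v}\sum_{w\in V:\,v\to w}Z(w,y)+\frac{e^{-\beta}\mu p(y)1_{v\to y}}{1+\deg v}.$$

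Substitute $Z'$ for $Z$. The equation still holds unless $v\to z$. In that case $\deg'v=\deg v-1$, and the right side minus the left is the bracket in (S6). Summing these residuals against the discounted occupation measure $F$ gives $Z-Z'$. □

### S4.2 A first estimate

Put $\theta=M^{5/2}\sqrt{S/k}$. By (S1), $\theta^2S\to0$.

**Lemma S4.3.** *W.o.p., $Z^\circ=\bar Z^{*\circ}+O(\theta\Gamma/M)$ for all pairs in Lemma 3.3(c).*

*Proof.* First take guests $x,y$. W.o.p. the sum in (S6) has $O(\mu)$ terms. Apply Lemma 3.3(c) to $Z$ and, by Mecke's formula, to $Z'$. We obtain

$$|Z^\circ(x,y)-Z'^\circ(x,y)|\le C\Gamma(x,y)B_{xy}(z)/\mu.$$

The difference is zero unless $z$ is within distance one of $\mathcal U$.

Let $Y=\min(Z^\circ/\Gamma,C')$ for a large constant $C'$. Lemma 3.3 gives $\mathbb EY=\bar Z^{*\circ}/\Gamma+O(1/n)$, where (b) and the Cauchy–Schwarz inequality control the exceptional event. Lemma S4.1 with $s=M$ bounds the deviation of $Y$ by $C\sqrt{MkS/\mu^2}=O(\theta/M)$.

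By Lemma 3.3(c), the same estimate holds for the admissible sums. These are unchanged when guests become vertices. Mecke's formula and Lemma 3.3(c) then extend the estimate to all pairs. □

### S4.3 Proof of Theorem 3.4

A continuum trajectory which starts at $a$ or ends at $b$, and which leaves $\mathcal U$, has at least $r_1L/2$ steps. Such trajectories contribute at most $\omega:=e^{-cL}\Gamma(a,b)$ to $\bar Z$.

Sum Lemma S4.3 over one color. W.o.p., for all $v\in V\cap\mathcal U$,

$$\begin{aligned}\sum_cZ(a^c,v)&=\bar Z(a,v)+O(\theta\Gamma(a,v)+\omega)&&\text{if }r(a,v)>1,\\ \sum_cZ(v,b^c)&=\bar Z(v,b)+O(\theta\Gamma(v,b)+\omega)&&\text{if }r(v,b)>1.\end{aligned}\tag{S7}$$

Both sums are $O(\Gamma)$ at all distances, because only one color allows a one-step path. The same statements hold for $Z'$, including at $v=z$.

Write $B=B_{ab}$, and define $t$ and $\mathsf e$ from the pair $a,b$. Sum (S6) over both colors and divide by $M$. Since $M\mu=k/2$, we get

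$$|H^\circ-H'^\circ|\le C\Gamma(a,b)B(z)/k.\tag{S8}$$

**Cancellation away from the endpoints:** Suppose that $t(z)>3$ and that the unit ball about $z$ lies in $\mathcal U$. Insert (S7) into the summed form of (S6).

By Bernstein's inequality, w.o.p. $\deg v=\mu m(v)(1+O(\theta))$ for all $v$. After this substitution, the summand is a deterministic function of $v$ and $z$. The vertices $v\to z$ form a Poisson process of intensity $\mu p(v)h(r(v,z))dv$. A second use of Bernstein's inequality replaces the sum by its mean, giving

$$H^\circ-H'^\circ=\frac{2}{kp(z)}\int\bar Z(a,v)\bar P(v,z)\bigl[e^{-\beta}\bar Z(z,b)-\bar Z(v,b)\bigr]dv+O\Bigl(\frac{\theta\Gamma(a,b)B(z)+\omega}k\Bigr).$$

Put $\psi(v)=\bar Z(a,v)\bar Z(v,b)$. Since $r(a,z)>1$, we have $e^{-\beta}\int\bar Z(a,v)\bar P(v,z)dv=\bar Z(a,z)$. So the integral above equals

$$\psi(z)-\int\psi(v)\bar P(v,z)\,dv.$$

Now $\int\bar P(v,z)dv=1+O(\varepsilon)$ and $\varepsilon\le C/t(z)$. For $r(v,z)\le1$, Lemma 3.1 and Theorem 3.2 give

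$$\psi(v)/\psi(z)=e^{-\lambda(\mathsf e(v)-\mathsf e(z))}\bigl(1+O(1/t(z))\bigr).$$

The last claim of Lemma S1.1 now shows that $|H^\circ-H'^\circ|/\Gamma(a,b)$ is at most

$$\varphi(z)=\frac Ck\left[B(z)\Bigl(\theta+\sqrt{\frac{1+\mathsf e(z)}{1+t(z)}}\Bigr)+e^{-cL}\right].$$

The same bound follows from (S8) if $t(z)\le3$. It also follows if $z$ is within distance one of $\partial\mathcal U$, where $B(z)\le e^{-cL}$. Farther outside $\mathcal U$ we take $\varphi=0$.

**Completing the proof:** By Lemma S1.1,

$$\sup\varphi\le C/k,\qquad k\int\varphi^2\le C(\theta^2S+1)/k\le C/k.$$

Let $Y=\min(H^\circ/\Gamma(a,b),C')$. For large $C'$, Lemma S4.3 shows that the truncation is inactive w.o.p. Lemma 3.3 then gives $\mathbb EY=\bar Z^\circ(a,b)/\Gamma(a,b)+O(M/n)$. Lemma S4.1 with $s=6\log n$ bounds the deviation of $Y$ by $C\eta$. Since $\bar Z^\circ\asymp\Gamma$, the theorem follows. □

## S5 Proof of Theorem 4.3

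Work in units of $\varepsilon$ and put $\delta=c_1\eta$. Let $I$ consist of the first $J=\lceil n^{\alpha/2}\rceil$ vertices, and reveal the positions of all others.

With probability $1-o(1)$, every unit ball contains a revealed point, and every ball of radius two contains at most $Ck$ of them. Condition on such positions. Since $J^2\varepsilon^d\to0$, with probability $1-o(1)$ there is no edge within $I$. We may therefore run the estimator on the graph with those edges removed.

**From distances to positions:** Choose a scale $\widehat\sigma$ and points $\widehat x_i$, for $i\in I$, which reproduce all estimated distances within $\delta$, if this is possible. Suppose the estimator succeeds with some scale $\sigma$. Then such a choice exists.

A revealed pair at distance at least $cL$ gives $\widehat\sigma/\sigma=1+O(\delta/L)$. Hence $|r(\widehat x_i,x_l)-r(x_i,x_l)|\le C\delta$ for every revealed $x_l$.

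Taking $x_l$ within distance one of $x_i$ shows that $r(\widehat x_i,x_i)\le3$. Next, extend the geodesic from $x_i$ to $\widehat x_i$ by twenty units, and take $x_l$ within distance one of its end. Between $x_i$ and $\widehat x_i$, the distance to $x_l$ decreases at rate at least $1/2$. Thus success implies

$$r(\widehat x_i,x_i)\le C_2\delta\quad\text{for all }i\in I,\tag{S9}$$

with $C_2$ independent of $c_1$.

**Some position is missed:** Let $E_i$ record the edges between $x_i$ and the revealed vertices. The pairs $(x_i,E_i)$ are independent of each other and of the edges among revealed vertices. The posterior law of the hidden positions is therefore a product. Hence (S9) has probability at most $(1-q)^J$, where $q$ is the least probability of missing one $x_i$ by more than $C_2\delta$ when $E_i$ is observed.

Let $P_x$ be the law of $E_i$ given $x_i=x$. In a fixed coordinate patch of $D$, let $x\mapsto x^+$ be a translation with $3C_2\delta\le r(x,x^+)\le C\delta$. Any guess misses at least one of $x$ and $x^+$, and the prior densities at these points are comparable. It follows that

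$$q\ge c\int_{\rm patch}\sum_E\min\{P_x(E),P_{x^+}(E)\}\,d\mathrm{vol}(x).$$

The two laws are products of Bernoulli laws, and they differ in at most $Ck$ factors. By regularity of $h$, each pair of factors has Hellinger affinity at least $1-C\delta^2$. Le Cam's inequality [10], $\sum\min(P,P')\ge\frac12\bigl(\sum\sqrt{PP'}\bigr)^2$, now yields

$$q\ge ce^{-Ck\delta^2}=c\,n^{-Cc_1^2}.$$

Choose $c_1$ so that $Cc_1^2<\alpha/2$. Then $Jq\to\infty$, and the probability of (S9) tends to zero. □
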